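\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\prm}{\texttt{PRM}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Locality in Attack-Robust Multi-Robot Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of $N$ robots must choose one action each so that a monotone submodular objective stays large after any $\alpha$ robots are removed. We determine what local communication can achieve when it is supplemented by one short broadcast to the team. The robots occupy the sites of a network, in any number per site. The objective takes integer values up to $F$, and the benchmark is the centralized optimum against the same $\alpha$.

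For arbitrary objectives, the optimal approximation ratio on every network is $1/K^\star$, where $K^\star$ is the least number of cliques that partition the network. A broadcast of $O(\log\log NF)$ bits approaches this ratio. When sensing is local in $\mathbb R^d$ and the communication range is at least twice the sensing range, the optimal ratio over worst-case networks is $1/(d+1)$. A constant number of hops and polylogarithmically many broadcast bits per clique approach it, and no fixed number of hops exceeds it. Both impossibility results hold for randomized algorithms with $o(\alpha)$ broadcast bits, once $\alpha$ and $N-\alpha$ are large. The matching algorithms use exhaustive search.

For planar target tracking with disks, or with translates of a fixed set of rectangles, we also give a polynomial-time algorithm. Under the same range condition its ratio is a constant, for every $\alpha$ and every density of robots.
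\end{abstract}

\section{Introduction}

Robot teams are sent to places where some of their members will be disabled. Two examples are:

\paragraph*{{\small\textbullet}~Surveillance} Evaders blind the cameras that follow them.

\paragraph*{{\small\textbullet}~Disaster response} Smoke and heat take out sensors without warning.

\smallskip
In both, the team commits to its actions before it learns who will fail. A large team faces a second constraint: a robot can exchange plans only with robots a few hops away.

Zhou, Tzoumas, Pappas and Tokekar~\cite{source} formalized this combination as distributed attack-robust submodular maximization. Their algorithm splits the team into cliques, and each clique plans alone against a guessed number of attacks. A refinement improves the guess with three-hop information. Both versions guarantee a fraction $(1-\nu)/2$ of the optimum, where $\nu$ is the curvature of the objective. However, $\nu=1$ as soon as the other robots can duplicate what one robot senses. Moreover, as~\cite{source} observes, robots that never communicate already achieve $1-\nu$.

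These bounds therefore do not say what communication buys. Are cliques the right unit of planning? Do more hops help? What must a clique know about the rest of the team? We answer these questions without any assumption on curvature and without relaxing the number of attacks.

\textbf{Related work.} The centralized guarantees for one action per robot deteriorate with the curvature, or with $\alpha$ and $N-\alpha$~\cite{tracking,matroid}. Liu et al.~\cite{liu} reproduce the centralized solution over a network, in $O(N-\alpha+1)$ times the diameter many rounds. Connectivity constraints are studied in~\cite{hwang}. Curvature-free constants are known under a cardinality constraint when a vanishing fraction of the solution is removed~\cite{orlin,bogunovic}.

Without attacks, limited information is studied in~\cite{gharesifard,grimsman,corah}. The closest result is that of Grimsman et al.~\cite{grimsman}: the ratio of the greedy algorithm lies between $1/(a+1)$ and $1/a$, where $a$ is the fractional independence number of the information graph. Our bounds concern all algorithms, and the governing parameter is the integral clique partition number.

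We use several known ideas. The broadcast is advice in the sense of~\cite{advice}. Pricing an adversary's budget is standard in robust optimization~\cite{bertsimas}. Our hard objective adapts the matroids of Balcan and Harvey~\cite{balcan}. Low-dimensional covers have been used to analyze local algorithms in~\cite{bonamy}. The polynomial-time algorithm adapts Haxell's alternating trees~\cite{haxell}, with the lazy updates of Annamalai, Kalaitzis and Svensson~\cite{aks}.

\textbf{Contributions.} The impossibility results below concern a fixed network with many robots per site and general submodular objectives. They require $\alpha$ and $N-\alpha$ to be large, and they allow $o(\alpha)$ broadcast bits.

\smallskip
A.~~\textit{Cliques are optimal on every network.} The algorithm \textit{Priced Robust Maximization} (\prm) approaches the ratio $1/K^\star$, using exhaustive search inside each clique. Its broadcast consists of two numbers, computed from sums over the cliques. No algorithm exceeds $1/K^\star$, however it exploits the links between cliques (Corollary~\ref{cor:general}).

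\smallskip
B.~~\textit{With local sensing, the price is the dimension plus one.} Suppose the communication range is at least twice the sensing range. In $\mathbb R^d$, \prm{} approaches $1/(d+2)$ with a constant number of hops. A longer broadcast, from a coordinator who knows the instance, approaches $1/(d+1)$. No fixed number of hops exceeds $1/(d+1)$ on all networks (Corollary~\ref{cor:geo}). With no broadcast, deterministic algorithms can be held to $1/\sqrt{\alpha+1}$ (Proposition~\ref{prop:zero}).

\smallskip
C.~~\textit{A constant factor for target tracking in polynomial time.} For the planar tracking problem of~\cite{source,tracking}, under the same range condition, we obtain a ratio independent of $N$, $\alpha$, the curvature and the clique sizes (Theorem~\ref{thm:track}). To our knowledge, no such guarantee was known even for a centralized planner. The constant is small, and we do not optimize it.

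\section{Problem Formulation}

\paragraph{Robots and actions} There are $N$ robots. Robot $i$ has a finite nonempty action set $\mathcal X_i$, and these sets are disjoint. A \emph{plan} for a group of robots contains one action of each. We write $S(Z)$ for the actions that a plan $S$ gives to the robots in $Z$.

\paragraph{Communication graph} Each robot stands at a \emph{site}, and a site may hold any number of robots. The sites are the vertices of a graph $H$. A robot learns the action sets at its own site and at adjacent sites. If the radio links form a graph $G$ and the robots exchange messages for $h$ rounds, then $H$ joins the sites that are at most $h$ hops apart in $G$.

\paragraph{Objective function} A \emph{zone} is a set of sites from which a common part of the environment can be sensed. We are given a finite list $\mathcal E$ of zones that covers the sites, with repetitions allowed. The objective is $f=\sum_{E\in\mathcal E}f_E$. Each $f_E$ is monotone and submodular, vanishes on $\emptyset$, and depends only on the actions of robots in $E$. A single zone containing every site makes $f$ arbitrary, as in~\cite{source}. We assume that $f$ takes values in $\{0,\dots,F\}$, and that a robot can evaluate it on the actions it knows. The pair $(H,\mathcal E)$ is the \emph{layout}.

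\paragraph{Attacks} After seeing the plan, an attacker removes $\alpha<N$ robots, leaving $k=N-\alpha$.

\paragraph{Broadcast} In a \emph{$B$-bit algorithm}, all robots also receive one string of $B$ bits, which may be any function of the whole instance. Each robot chooses its action from this string and the action sets it knows. The layout, the robots' sites, $\alpha$ and $F$ are public. Randomized algorithms may use shared random bits.

\begin{problem}\label{prob}
Design a $B$-bit algorithm whose plan $S$ maximizes
\[
\val(S)=\min_{T\subseteq S,\ |T|=k}f(T).
\]
\end{problem}

We write $O$ for an optimal centralized plan and $f^\star=\val(O)$. By monotonicity,
\begin{equation}\label{eq:opt}
T\subseteq O\ \text{ and }\ f(T)<f^\star\quad\Longrightarrow\quad |T|\le k-1 .
\end{equation}
The algorithms of~\cite{source} have $B=0$. The model also covers protocols that interleave $h$ local rounds with team-wide aggregations whose results total $B$ bits.

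\section{A Distributed Algorithm: \prm}

\subsection{Clique partition}

\begin{definition}[Overlap]
The \emph{overlap} $\kappa$ of a partition of $H$ into cliques $C_1,\dots,C_K$ is the largest number of cliques that meet one zone.
\end{definition}

We ignore cliques without robots, so $K\le N$. For a set $T$ of actions, let $T_c$ be its part in clique $c$. Then
\begin{equation}\label{eq:sep}
\max_c f(T_c)\le f(T)\le\sum_c f(T_c)\le\kappa f(T).
\end{equation}
The first two inequalities are monotonicity and subadditivity. For the third, at most $\kappa$ of the values $f_E(T_c)$ are nonzero for a given $E$, and each is at most $f_E(T)$.

\subsection{Per-clique optimization}

Even cliques that share no zone are coupled, because the attacker distributes one budget among them. \prm{} handles this with a common target value $w>0$ and a common price $\theta\ge0$. The \emph{deficit} of a clique's plan $S_c$ is
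\[
D(S_c;w,\theta)=\max\{|T|-\theta f(T):T\subseteq S_c,\ f(T)<w\}.
\]
It counts the robots that the attacker could spare, less a charge for the value they keep. It is nonnegative, since $T=\emptyset$ is allowed. The condition $f(T)<w$ excludes sets that are useless to an attacker who wants the team's value below $w$.

Fix $\eps\in(0,1/2)$. Let $\mathcal W$ consist of the numbers $(1+\eps)^i/N\le F$ with $i\ge0$. Let $\mathcal J$ consist of the integers in $[0,k)$ with at most $\lceil\log_2(2/\eps)\rceil$ significant binary digits. Algorithm~\ref{alg:prm} tries every pair in $\mathcal W\times\mathcal J$, breaking ties by a fixed rule.

\begin{algorithm}[t]
\caption{Priced robust maximization (\prm).}\label{alg:prm}
\begin{algorithmic}[1]
\REQUIRE A clique partition of overlap $\kappa$.
\STATE For each $(w,J)\in\mathcal W\times\mathcal J$, each clique $c$ finds a plan minimizing $D(S_c;w,J/(\kappa w))$. Call the minimum $D_c(w,J)$.
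\STATE Sum over the cliques. A pair \emph{passes} if $\sum_cD_c(w,J)+J<k$.
\STATE Broadcast a passing pair with the largest $w$, or any pair if none passes.
\STATE Each clique executes its plan for that pair.
\end{algorithmic}
\end{algorithm}

No action is sent outside its clique. To report a deficit, a clique reports the two integers $|T|$ and $f(T)$ of a maximizer. The sums can be formed along a spanning tree or at a base station. Line~1 takes time exponential in the clique size, and Section~\ref{sec:track} removes this cost for target tracking.

\section{Performance Analysis}

\subsection{Approximation performance}

\begin{theorem}[Achievable ratios]\label{thm:upper}
Consider a partition into $K$ cliques with overlap $\kappa$, and any $\alpha<N$.

(a) \prm{} returns a plan with
\[
\val(S)\ge\frac{1-2\eps}{\min\{K,\kappa+1\}}\,f^\star .
\]
It computes $O(\eps^{-2}\log^2NF)$ integer sums over the cliques and broadcasts $O(\log\eps^{-1}+\log\log NF)$ bits.

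(b) There is an $O(K\eps^{-1}\log^2NF)$-bit algorithm with $\val(S)\ge(1-\eps)f^\star/\kappa$. Its broadcast is computed from an optimal plan.
\end{theorem}

\subsection{Limits of local communication}

The next theorem does not assume that the algorithm forms cliques. Its proof extracts a clique partition from the algorithm's output.

\begin{theorem}[Impossibility]\label{thm:lower}
Fix a layout, an integer $\mu\ge2$, and positive integers $\ell,\ell'$. Suppose that:
\begin{itemize}
\item every site lies in at least $\ell$ zones;
\item for every clique partition of $H$, there are $\mu$ sites in distinct cliques such that at most $\ell'$ zones contain any of them.
\end{itemize}
For every $\eps>0$ there is a constant $C$ with the following property. If $C\le\alpha\le N-C$ and $B\le\alpha/C$, then every randomized $B$-bit algorithm has an instance with $f^\star>0$ on which, with probability at least $1-\eps$,
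\[
\val(S)\le(1+\eps)\frac{\ell'}{\ell\mu}\,f^\star .
\]
In this instance $F\le CN$, and each robot has at most $C$ actions.
\end{theorem}

We say that a ratio $\rho$ is a \emph{barrier} for a layout if the conclusion of Theorem~\ref{thm:lower} holds with $\rho$ in place of $\ell'/(\ell\mu)$.

\begin{corollary}[Arbitrary objectives]\label{cor:general}
Let $H$ be any graph, let $K^\star$ be the least number of cliques that partition it, and let one zone contain all sites. On a minimum partition, \prm{} has ratio $(1-2\eps)/K^\star$. The ratio $1/K^\star$ is a barrier.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper}(a), and Theorem~\ref{thm:lower} with $\mu=K^\star$ and $\ell=\ell'=1$. For $K^\star=1$ the barrier is trivial.
\end{proof}

For a spread-out team $K^\star$ is large, but sensing is then local too. In a \emph{geometric layout} the sites are points of $\mathbb R^d$, radio links have range $r_c$, and $H$ joins sites within $h$ hops. Each zone consists of the sites within a sensing range $r_s$ of some point.

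\begin{corollary}[Local sensing]\label{cor:geo}
(a) There is $h_d$, depending only on $d$, such that every geometric layout with $r_c\ge2r_s$ and $h\ge h_d$ has a clique partition of overlap at most $d+1$. In the plane, $h=1$ suffices if $r_c>4r_s$. Theorem~\ref{thm:upper} then gives the ratios $(1-2\eps)/(d+2)$ and $(1-\eps)/(d+1)$.

(b) For all $r_c,r_s,h$ and $\eta>0$, some geometric layout in $\mathbb R^d$ has the barrier $(1+\eta)/(d+1)$.
\end{corollary}

\begin{remark}
The factor $d+1$ is caused by the attacks. For $\alpha=0$ and $r_c\ge2r_s$, the shifting technique~\cite{shifting} gives a ratio that tends to $1$ as $h$ grows, because the seams between large cliques carry little value. An attacker, in contrast, can spare exactly the robots on a seam, and in $\mathbb R^d$ some seam joins $d+1$ cliques.
\end{remark}

The broadcast cannot be dropped, unless the hops span the whole network.

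\begin{proposition}[No broadcast]\label{prop:zero}
Suppose $H$ has two nonadjacent sites, $\alpha+1=m^2$ for an integer $m$, and $N=2\alpha+1$. No deterministic $0$-bit algorithm has ratio above $1/m$, even when $f$ counts covered targets and no target is shared between sites.
\end{proposition}

\begin{proof}
Put $\alpha+1$ robots at the first site. Each can cover either a common set of $m$ targets or one target of its own. Put $\alpha$ robots with a single action at the second site. In instance~I they cover nothing, and $f^\star\ge m$. In instance~II each covers one target of its own, and $f^\star\ge m^2$.

The first site acts identically in both instances. If one of its robots takes its own target, then in~I the attacker removes the other robots there, leaving value $1$. Otherwise, in~II the attacker empties the second site, leaving value $m$.
\end{proof}

\section{Polynomial-Time Robust Target Tracking}\label{sec:track}

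Now let there be $F$ point targets in the plane. Each action covers the targets in a region, and $f$ counts the covered targets. We assume one of the following:
\begin{itemize}
\item every region is a translate of one of $\sigma$ fixed rectangles;
\item every region is a disk, of any radius (then put $\sigma=1$).
\end{itemize}
The motion primitives of~\cite{source} give $\sigma=3$. For each target, some zone contains the sites of all robots that can cover it.

\begin{theorem}[Target tracking]\label{thm:track}
Given a clique partition of overlap $\kappa$, a deterministic algorithm achieves
\[
\val(S)=\Omega\big(f^\star/(\sigma\kappa)\big)
\]
for every $\alpha<N$, with an absolute implied constant. It runs in time polynomial in the numbers of actions and targets. It computes $O(\log^2NF)$ sums over the cliques and broadcasts $O(\log\log NF)$ bits.
\end{theorem}

Here $\kappa\le3$ under the conditions of Corollary~\ref{cor:geo}(a), and $\kappa=1$ for a centralized planner. The algorithm rests on two lemmas. The first replaces the exhaustive search of \prm{} and uses no geometry.

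\begin{lemma}[Approximate deficit]\label{lem:share}
Let the actions of some robots be sets of items, let $\cov$ denote the size of their union, and let $\lambda\ge1$ be an integer. In polynomial time one can find a plan $S$, a number $D\ge0$, and a set $Z$ of robots such that
\begin{align}
\cov(T)&\ge\tfrac{\lambda}{2}(|T|-D)&&\text{for all }T\subseteq S,\label{eq:sound}\\
\cov(P(Z))&\le34\lambda(|Z|-D)&&\text{for all plans }P.\label{eq:cert}
\end{align}
\end{lemma}

The set $Z$ covers little per robot, but it may contain far more robots than the attacker has to spare. Geometry lets us cut it down to size.

\begin{lemma}[Thinning]\label{lem:thin}
Suppose $n$ regions of the above kind cover $W$ targets together and fewer than $w$ each. For every $1\le j\le n$, some $j$ of them cover $O(w+\sigma jW/n)$ targets.
\end{lemma}

\begin{algorithm}[t]
\caption{\prm{} for target tracking.}\label{alg:track}
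\begin{algorithmic}[1]
\FOR{all powers of two $1\le w\le F$ and $1\le J\le k$}
\STATE A robot with an action covering at least $w$ targets takes one. The other robots are \emph{light}.
\STATE Replace each target by $J$ items. Each clique applies Lemma~\ref{lem:share} to its light robots with $\lambda=2\kappa w$, obtaining their actions and a number $D_c$.
\STATE The pair $(w,J)$ \emph{passes} if $\sum_cD_c\le k-J$.
\ENDFOR
\STATE Broadcast a passing pair with the largest $w$, or any pair if none passes, and execute its plan.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:track} is analyzed in Appendix~F.

\section{Conclusion}

For arbitrary objectives, planning by cliques with one short broadcast is optimal on every network. With local sensing, the worst-case loss is $d+1$, and further hops do not reduce it. For planar target tracking, a constant ratio is attainable in polynomial time.

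Three questions remain. Our hard objectives are not coverage functions, so the optimal ratio for coverage may be higher. We do not know whether polylogarithmically many sums can reach $1/(d+1)$ rather than $1/(d+2)$. Finally, the constant in Theorem~\ref{thm:track} is far from practical, and we have not evaluated the algorithms in simulation.

\section*{Appendix}

\subsection{Proof of Theorem~\ref{thm:upper}}

\textit{Part (a): a passing pair guarantees value $w$.} Let $S$ be the plan of a passing pair, and let $\theta=J/(\kappa w)$. Suppose $T\subseteq S$ has $|T|=k$ and $f(T)<w$. By~\eqref{eq:sep}, every $f(T_c)<w$, and
\[
k=\sum_c|T_c|\le\sum_cD_c+\theta\sum_cf(T_c)\le\sum_cD_c+J<k.
\]
This is a contradiction, so $\val(S)\ge w$.

\textit{A large $w$ passes.} We may assume $f^\star\ge1$. Take the largest $w\in\mathcal W$ with
\[
w\min\{K,(1+\eps)\kappa+1\}\le f^\star .
\]
It exists because $K\le N$, and it satisfies $(1+\eps)^2w\min\{K,\kappa+1\}\ge f^\star$. It suffices to find $J$ such that $(w,J)$ passes.

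Call $T\subseteq O$ \emph{admissible} if $f(T_c)<w$ for all $c$. Define
\[
\gamma(T)=\sum_cf(T_c),\qquad
\Phi(\theta)=\max_{T\text{ admissible}}\big(|T|-\theta\gamma(T)\big).
\]
The maximum separates over the cliques, so $\Phi(\theta)=\sum_cD(O_c;w,\theta)$. Hence $\sum_cD_c(w,J)\le\Phi(J/(\kappa w))$.

If $Kw\le f^\star$, every admissible set has value below $f^\star$. Then $\Phi(0)\le k-1$ by~\eqref{eq:opt}, and $(w,0)$ passes.

Otherwise $b+w\le f^\star$, where $b=(1+\eps)\kappa w$. The function $\Phi(\theta)+\theta b$ is convex and piecewise linear, and it tends to infinity. Let $\theta^\star\ge0$ minimize it. We claim
\begin{equation}\label{eq:dual}
\Phi(\theta^\star)+\theta^\star b\le k-1 .
\end{equation}
The right derivative at $\theta^\star$ is nonnegative, so some maximizer $T^-$ in $\Phi(\theta^\star)$ has $\gamma(T^-)\le b$. If $\theta^\star=0$, then~\eqref{eq:opt} applied to $T^-$ proves the claim.

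If $\theta^\star>0$, the left derivative is nonpositive, so some maximizer $T^+$ has $\gamma(T^+)\ge b$. Change $T^-$ into $T^+$ one clique at a time. Every intermediate set is a maximizer, and each step raises $\gamma$ by less than $w$. So some maximizer $T$ has $b\le\gamma(T)<b+w$. Then $f(T)<f^\star$, and
\[
\Phi(\theta^\star)+\theta^\star b=|T|-\theta^\star(\gamma(T)-b)\le k-1 .
\]

Put $x=\theta^\star\kappa w$. Let $J$ be the least integer that is at least $x$ and has the permitted number of significant digits. Then $J<(1+\eps)x+1=\theta^\star b+1$. Since $\Phi$ is nonincreasing, \eqref{eq:dual} gives $\Phi(J/(\kappa w))+J<k$. Thus $J\in\mathcal J$, and $(w,J)$ passes. The resource bounds follow from $|\mathcal W|\,|\mathcal J|=O(\eps^{-2}\log^2NF)$.

\textit{Part (b).} Let $\mathcal U$ contain the powers $(1+\eps)^i$, $i\ge0$, up to and including the first above $F$. Broadcast the integers $D(O_c;u,0)$ for all $c$ and all $u\in\mathcal U$. Each clique picks a plan with $D(S_c;u,0)\le D(O_c;u,0)$ for all $u$. Such a plan exists, since $O_c$ qualifies.

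Let $T\subseteq S$ have size $k$. For each $c$, take the least $u\in\mathcal U$ above $f(T_c)$. Then $O_c$ has a subset of size $|T_c|$ and value below $u$. This value is at most $(1+\eps)f(T_c)$, where we use integrality if $f(T_c)=0$. The union of these subsets has $k$ actions, so
\[
f^\star\le(1+\eps)\sum_cf(T_c)\le(1+\eps)\kappa f(T).\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:lower}}

We give the actions colors. A plan of one color will be robust, whereas $\mu$ colors in quantity will contain a highly redundant set. Only a few colors will be available everywhere, and a short broadcast will not identify them.

Let $M$ be the number of sites, and put
\[
L=4\mu^2,\qquad p=16^{-M^2},\qquad q=p^{-M}.
\]
Fix an integer $r>L(L+1)$ with $1-L/r\ge1/(1+\eps)$. A \emph{copy} consists of $n$ robots at each site, where $n$ is a constant chosen in Step~1. Each robot has $q$ potential actions, one of each color. A \emph{class} is the set of $n$ actions of a copy with a given site and color.

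\textit{Step 1: traps.} For large $n$ there is a family of action sets in a copy, called \emph{traps}, with these properties:
\begin{enumerate}
\item[(i)] a trap consists of $r$ actions from each of $\mu$ classes of distinct colors;
\item[(ii)] two traps share at most two actions;
\item[(iii)] any set with at least $n/q$ actions from each of $\mu$ classes of distinct colors contains a trap.
\end{enumerate}
To see this, for each $\mu$-tuple of classes of distinct colors draw $\mu(2q)^{\mu r}n$ sets of the form~(i), uniformly and independently. Fix subsets of size at least $n/q$ of the $\mu$ classes. If $n\ge2qr$, one draw lies in their union with probability at least $(2q)^{-\mu r}$. So all draws fail with probability at most $e^{-\mu n}$. There are $O(2^{\mu n})$ choices of classes and subsets, so~(iii) holds with probability tending to $1$. There are $O(n^2)$ pairs of draws, and a pair shares three or more actions with probability $O(n^{-3})$. So~(ii) also holds with probability tending to $1$.

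\textit{Step 2: a submodular function.} For a set $T$ of actions of a copy, let
\[
\psi(T)=|T|-\sum_{A\text{ trap}}\max\{0,|T\cap A|-r\}.
\]
This is submodular, because a convex function of $|T\cap A|$ is supermodular.

Suppose $|T|\le Lr$, and call a trap \emph{active} if it has more than $r$ actions in $T$. If $L+1$ traps were active, (ii) would give $|T|\ge(L+1)r-L(L+1)>Lr$. So the number $a$ of active traps is at most $L$. Let $T^\circ$ be the part of $T$ outside them. By~(ii),
\[
|T|-|T^\circ|\ge\sum_{A\text{ active}}|T\cap A|-a(a-1),
\]
and therefore
\begin{equation}\label{eq:psi}
\psi(T)\ge(1-L/r)(|T^\circ|+ar).
\end{equation}
Since $|T|\le|T^\circ|+a\mu r$, it follows that $|T|\le2\mu\psi(T)$. In particular, $\psi(T)<\mu r$ implies $|T|<Lr/2$.

Define, with an empty minimum equal to $\infty$,
\[
g(T)=\min\Big\{\mu r,\ \min_{T'\supseteq T,\ |T'|\le Lr}\psi(T')\Big\}.
\]
This function is monotone and integer-valued, and $g(\emptyset)=0$. We check that
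\[
g(T_1\cup T_2)+g(T_1\cap T_2)\le g(T_1)+g(T_2).
\]
If $g(T_1)$ or $g(T_2)$ equals $\mu r$, this follows from monotonicity. Otherwise the minimizers $T_1',T_2'$ have size below $Lr/2$. Their union and intersection are then allowed in the definition of $g$, and the submodularity of $\psi$ applies.

Every trap satisfies $g(A)\le\psi(A)\le r$. A set of one color has at most $r$ actions in each trap. Applying~\eqref{eq:psi} to its supersets gives
\begin{equation}\label{eq:mono}
g(T)\ge\frac{|T|}{1+\eps}\quad\text{if $T$ has one color and }|T|\le\mu r .
\end{equation}

\textit{Step 3: the instances.} Use $t=\lfloor\alpha/(Mn)\rfloor$ copies. Add $\alpha+\mu r-tMn$ \emph{decoys} and $N-\alpha-\mu r$ \emph{idle} robots at any one site, each with a single action. This makes $N$ robots. Let $T^{j,E}$ be the actions of $T$ in copy $j$ at the sites of $E$, and set
\[
f(T)=\sum_{E\in\mathcal E}\sum_{j=1}^tg(T^{j,E})+\ell\cdot\#\{\text{decoys in }T\}.
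\]
This function conforms to the layout and is $O(N)$. It may be public.

Only the action sets are random. For each site $s$ and copy $j$, form a list $\Lambda_{s,j}$ that contains each color independently with probability $p$. The robots of that site and copy have exactly the actions with listed colors.

Let $\mathcal G$ be the event that every copy has a color listed at all sites. Then
\[
\Pr[\mathcal G]=\big(1-(1-p^M)^q\big)^t\ge2^{-t}.
\]
On $\mathcal G$, let each copy play such a color. Any $k$ survivors include $\mu r$ robots that are not idle. Each site lies in at least $\ell$ zones, so~\eqref{eq:mono} gives
\begin{equation}\label{eq:yes}
f^\star\ge\ell\mu r/(1+\eps).
\end{equation}

\textit{Step 4: the output defines a clique partition.} Fix the algorithm's random bits and a broadcast string. Extend the decision rules arbitrarily to inputs with an empty list. Let $c_{s,j}$ be the most frequent color chosen at site $s$ in copy $j$, with ties broken by a fixed rule.

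For an ordered pair of distinct nonadjacent sites $(s,s')$, call copy $j$ \emph{lucky} if $c_{s,j}\in\Lambda_{s',j}$. The colors $c_{s,1},\dots,c_{s,t}$ do not depend on the lists at $s'$. Given all other lists, the copies are therefore lucky independently, each with probability $p$. The probability that at least $t/M^2$ copies are lucky for this pair is at most $2^tp^{t/M^2}=8^{-t}$.

Take a union bound over the pairs and over all $2^B$ strings, and condition on $\mathcal G$. If $C$ is large then $B\le t$, and the failure probability is at most
\[
M^2\,2^B\,8^{-t}\,2^t\le M^22^{-t}\le\eps .
\]
Outside the failure event, whichever string is broadcast, some copy $j$ is lucky for no pair. In that copy, $c_{s,j}=c_{s',j}$ implies $c_{s,j}\in\Lambda_{s',j}$, so $s$ and $s'$ are equal or adjacent. Hence grouping the sites by $c_{s,j}$ partitions $H$ into cliques.

By hypothesis, there are $\mu$ sites with distinct colors $c_{s,j}$ that together meet at most $\ell'$ zones. At each of them at least $n/q$ robots play that color. By~(iii), the plan contains a trap on these sites. The attacker spares this trap and the idle robots, which makes $k$ robots and leaves value at most $\ell'r$.

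Together with~\eqref{eq:yes}, this gives the claimed ratio with probability at least $1-\eps$ over the instances in $\mathcal G$. Averaging over the algorithm's random bits yields a single instance as in the statement.\qed

\subsection{Proof of Corollary~\ref{cor:geo}}

(a) Take a periodic tiling of $\mathbb R^d$ by compact tiles in which no point lies in more than $d+1$ tiles, such as the tiling by permutohedra. By compactness and periodicity, every sufficiently small ball meets at most $d+1$ tiles. Scale the tiling so that this holds for radius $r_s$. The tiles then have diameter $O_d(r_s)$.

Assign each site to a tile containing it. Split the sites of each tile into the connected components of the radio graph that they induce. Two sites of a zone are within $2r_s\le r_c$ of each other, so a zone meets at most one component per tile. The overlap is thus at most $d+1$.

On a shortest path within a component, the sites in even positions are pairwise more than $r_c$ apart. A volume bound limits the length of the path to some $h_d$, so the components are cliques of $H$.

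In the plane with $r_c>4r_s$, use regular hexagons of side $r_c/2$. Each is a one-hop clique. A disk of radius $r_s$ meets only pairwise adjacent hexagons, hence at most three.

(b) Take the sites $\{0,\delta,\dots,m\delta\}^d$ with $m\delta>hr_c$. Take one zone for each point of $\delta\mathbb Z^d$ within $r_s$ of a site. Let $\ell$ and $\ell'$ count the points of $\delta\mathbb Z^d$ within $r_s$ and $r_s+\delta\sqrt d$ of the origin, respectively. Each site lies in $\ell$ zones, and $\ell'\le(1+\eta)\ell$ for small $\delta$.

We use Lebesgue's covering theorem~\cite{dimension}: if finitely many closed sets cover a $d$-dimensional cube and none meets two opposite faces, then some point lies in $d+1$ of them.

Given a clique partition, associate with each clique the union of the closed cubes of side $\delta$ centered at its sites. These sets cover $[0,m\delta]^d$. None meets opposite faces, because a clique has diameter at most $hr_c$. So there are $d+1$ sites in distinct cliques that are pairwise within $\delta\sqrt d$. At most $\ell'$ zones contain any of them. Apply Theorem~\ref{thm:lower} with $\mu=d+1$.\qed

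\subsection{Proof of Lemma~\ref{lem:share}}

A \emph{bundle} of a robot is a set of $\lambda$ items inside one of its actions. A \emph{claim} is a set of $9\lambda$ items inside one of its actions. We maintain a set of \emph{served} robots that hold pairwise disjoint bundles. The other robots form a set $U$, which initially contains everyone. A claim is \emph{free} if at least $\lambda$ of its items are held by nobody.

We also maintain a stack of layers $(Q_j,B_j)$, $j=1,\dots,t$, initially empty. Here $Q_j$ is a family of claims, and $B_j$ is the set of served robots whose bundles meet these claims. Write $B_{\le t}=B_1\cup\dots\cup B_t$. Let $Y_t$ contain the items of all claims on the stack and of the bundles of $B_{\le t}$. Alternate the following two steps.

\textit{Grow.} Greedily form a maximal family $Q$ of disjoint claims that avoid $Y_t$, with at most one claim for each robot of $U\cup B_{\le t}$. If $|Q|\le|B_{\le t}|/2$, stop. Otherwise push $Q$ as a new layer.

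\textit{Collapse.} While the stack is nonempty and more than half of the claims in the top layer $Q_t$ are free, do the following.
\begin{itemize}
\item If a free claim of $Q_t$ belongs to a robot of $U$, serve that robot from the claim's unheld items and empty the stack.
\item Otherwise, more than $|B_{\le t-1}|/4$ robots of $B_{\le t-1}$ have a free claim in $Q_t$. Choose $j<t$ such that more than a quarter of $B_j$ have one. Replace the bundles of these robots by unheld items of their claims, remove them from $B_j$, and delete the layers above $j$.
\end{itemize}

\textit{Invariants.} The sets $B_j$ are disjoint, because $Q_j$ avoids the bundles of earlier layers. A collapse to layer $j$ creates bundles that avoid $Q_1,\dots,Q_j$, and it releases bundles that avoid $Q_1,\dots,Q_{j-1}$. So it preserves the definition of each remaining $B_i$, and it does not change which claims below layer $j$ are free.

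Consequently, at the start of each Grow step, at least half of the claims of every layer are not free. Each such claim in $Q_j$ contains more than $8\lambda$ items held by $B_j$. Hence
\begin{equation}\label{eq:grow}
|B_j|>4|Q_j|>2|B_{\le j-1}| .
\end{equation}

\textit{Running time.} At the start of each Grow step, record the sequence
\[
\big(\lfloor\log_{4/3}|B_1|\rfloor,\dots,\lfloor\log_{4/3}|B_t|\rfloor,\infty\big).
\]
By~\eqref{eq:grow} it is strictly increasing, so it has at most $2^{1+\log_{4/3}N}=O(N^3)$ possible values. Unless a new robot is served, the next recorded sequence is lexicographically smaller. Indeed, either a layer is appended, or the last collapse shrinks some $B_j$ by more than a quarter and leaves the earlier layers unchanged. Served robots stay served, so there are $O(N^4)$ Grow steps. Each is followed by at most $t$ collapses.

\textit{Output.} On stopping, put $b=|B_{\le t}|$. Let $Z$ consist of the robots of $U\cup B_{\le t}$ that have no claim in the final family $Q$. Let $Y$ be $Y_t$ together with the items of $Q$. By~\eqref{eq:grow} and the stopping rule,
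\[
|Z|\ge|U|+\tfrac b2,\qquad
|Y|\le\lambda b+9\lambda\big(\tfrac b4+\tfrac b2\big)\le8\lambda b .
\]
By the maximality of $Q$, every action of a robot in $Z$ has fewer than $9\lambda$ items outside $Y$.

Each served robot takes an action containing its bundle. The robots of $Z\cap U$ choose in turn. Each maximizes the number $y_i$ of its items that lie outside $Y$ and outside the earlier choices of $Z\cap U$. The other robots of $U$ choose arbitrarily and have $y_i=0$. Put
\[
y=\sum_{i\in U}y_i,\qquad D=\sum_{i\in U}\Big(1-\frac{y_i}{9\lambda}\Big).
\]
Every term of $D$ is nonnegative.

Let $T=S(R)$ for a set $R$ of robots. Then $\cov(T)\ge\lambda|R\setminus U|$ and $\cov(T)\ge\sum_{i\in R\cap U}y_i$. So
\[
\lambda(|T|-D)\le\lambda|R\setminus U|+\tfrac19\sum_{i\in R\cap U}y_i\le2\cov(T),
\]
which is~\eqref{eq:sound}.

Now let $P$ be any plan. The served robots of $Z$ cover at most $9\lambda b$ items outside $Y$ under $P$. The greedy choices of $Z\cap U$ cover $y$ items outside $Y$. Beyond these and $Y$, the action of $i\in Z\cap U$ under $P$ covers at most $y_i$ items. Thus $\cov(P(Z))\le17\lambda b+2y$. Since $|Z|-D\ge b/2+y/(9\lambda)$, this gives~\eqref{eq:cert}.\qed

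\subsection{Proof of Lemma~\ref{lem:thin}}

\textit{Rectangles.} For each shape, use coordinates parallel to its sides, and draw horizontal lines spaced by its height. Assign each translate to one line that it meets. A \emph{row} consists of the translates with the same shape and line. A target is covered by at most $3\sigma$ rows.

List the regions row by row, from left to right within each row. Form $\lfloor n/j\rfloor$ consecutive groups of size $j$, and discard the remainder. For each target and each row that covers it, charge the target to the first and the last group in which that row covers it. There are at most $6\sigma W$ charges, so some group receives at most $12\sigma jW/n$.

Consider a target covered by this group but not charged to it. Some row covers it within the group, before the group and after the group. So the whole group lies in that row. Since the widths are equal, the horizontal extent of every member includes the target. If the target is on or above the row's line, the highest member covers it. Otherwise the lowest member does. There are therefore fewer than $2w$ such targets.

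\textit{Disks.} We may assume $W\ge w$. After a small perturbation that preserves coverage, the targets are in general position and none lies on a circle. Map a target $(a,b)$ to the plane $z=a^2+b^2-2ax-2by$. Map a disk with center $(x,y)$ and radius $\rho$ to the point $(x,y,\rho^2-x^2-y^2)$. A disk covers a target exactly when the target's plane passes below the disk's point.

Matou\v{s}ek's shallow cutting lemma~\cite{matousek} states the following. For $W$ planes in $\mathbb R^3$, the points with at most $w$ planes below them can be covered by $m=O(W/w)$ possibly unbounded simplices, the interior of each crossed by $O(w)$ planes.

Assign each disk to a simplex containing its point. The disks of one simplex together cover $O(w)$ targets: the plane of each such target crosses the simplex or lies below it, and fewer than $w$ planes lie below it. The $\lceil jm/n\rceil$ most populated simplices hold at least $j$ disks, and these cover $O(w+jW/n)$ targets.\qed

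\subsection{Proof of Theorem~\ref{thm:track}}

\textit{A passing pair guarantees value $w$.} Let $T$ consist of $k$ actions of the plan of a passing pair. If one of its robots is not light, then $f(T)\ge w$. Otherwise~\eqref{eq:sep} and~\eqref{eq:sound} give
\[
J\kappa f(T)\ge J\sum_cf(T_c)\ge\kappa w\Big(k-\sum_cD_c\Big)\ge\kappa wJ .
\]
So $\val(S)\ge w$.

\textit{If no pair passes for $w$, then $f^\star=O(\sigma\kappa w)$.} Put $a=68\kappa w$. For each candidate $J$, let $Z_J$ be the union over the cliques of the sets $Z$ from Lemma~\ref{lem:share}. All its robots are light. Summing~\eqref{eq:cert} and using $\sum_cD_c>k-J$ gives
\begin{equation}\label{eq:ZJ}
f(O(Z_J))<\frac aJ\,(|Z_J|-k+J).
\end{equation}
In particular $|Z_J|>k-J$, so $|Z_1|\ge k$.

Let $J$ be the largest candidate with $|Z_J|\ge k$. Put $Z'=Z_{2J}$ if $2J\le k$, and $Z'=\emptyset$ otherwise. In both cases,
\[
k-2J<|Z'|<k,\qquad f(O(Z'))\le a .
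\]
Let $j=k-|Z'|<2J$ and $n=|Z_J\setminus Z'|$. Then $n\ge|Z_J|-k+j\ge j$. By~\eqref{eq:ZJ}, the actions $O(Z_J\setminus Z')$ cover $W\le a+an/J$ targets, so $jW/n\le3a$. Each of these actions covers fewer than $w$ targets.

By Lemma~\ref{lem:thin}, some $j$ of them cover $O(\sigma a)$ targets. Together with $O(Z')$ they form $k$ actions of the optimal plan. Hence $f^\star=O(\sigma\kappa w)$.

\textit{The ratio.} Assume $f^\star\ge1$. For $w=1$ the light robots can cover nothing, so there are at most $k-1$ of them. Each $D_c$ is at most the number of light robots in its clique, so $(1,1)$ passes.

Let $w$ be the largest passing value. Either $2w>F\ge f^\star$, or no pair passes for $2w$. In both cases $f^\star=O(\sigma\kappa w)$, while $\val(S)\ge w$. There are $O(\log^2NF)$ pairs, and each uses at most $NF$ items, which gives the resource bounds.\qed

\end{document}
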